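# Armijo Descent on Mode Schedules: One Linear System Attains the Worst-Case Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wardi, Egerstedt, and Hale proposed an Armijo algorithm for optimal mode-scheduling and showed that its optimality function tends to zero along a subsequence. We determine, up to logarithmic factors, the best iteration bound that holds uniformly over initial schedules. For $C^2$ systems with uniformly bounded trajectories, and with the original restrictions on the parameters, accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. We construct one switched linear system, with fourteen modes and a linear cost, on which $\varepsilon^{-2}/\log^{C}(1/\varepsilon)$ iterations are needed. Only the initial schedule depends on $\varepsilon$, and it has $O(\log(1/\varepsilon))$ switchings. The lower bound holds for every rule that selects the time-set to be switched, and also for Armijo steps towards the Hamiltonian's minimizer in the space of relaxed controls. No sliding mode is involved. By contrast, Armijo descent on a fixed analytic function of finitely many variables needs only $O(\varepsilon^{-1})$ iterations within a compact set.

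**Keywords.** Switched-mode systems, optimal control, Armijo step size, iteration complexity, lower bounds.

## I. Introduction

Consider the switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0\in R^n, \tag{1}$$

whose mode $v(t)$ belongs to a finite set $V$, and the problem of choosing a schedule of modes on $[0,T]$ that minimizes

$$J:=\int_0^T L(x)\,dt. \tag{2}$$

The algorithm of [1], [2] changes the modes of a schedule $\sigma$ on a time-set whose Lebesgue measure is found by the Armijo rule. Progress is measured by an optimality function $D_\sigma\le 0$, which vanishes exactly when $\sigma$ satisfies the maximum principle. Those papers prove a sufficient-descent inequality and deduce that $\limsup_k D_{\sigma_k}=0$, but give no iteration count. In the simulations of [1], most of the descent occurs in a few iterations, and the later slowdown is attributed to sliding modes.

Related methods go back to the strong-variation algorithms of [3]. They include the relaxed-control algorithm of [4], the set-based line search of [5], and binary trust-region descent [6]. Fast rates for conditional-gradient steps are known under additional structural assumptions [7].

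In nonlinear programming, gradient descent finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, and the exponent is sharp [8], [9]. However, it cannot be attained by a fixed analytic function on a compact set, where the Łojasiewicz inequality [10] gives $O(\varepsilon^{-1})$ (see Remark 1). An inequality of this type also holds for certain analytic control problems with a quadratic control cost [11]. One might therefore expect a better exponent for any fixed analytic switched system, and especially for a linear one.

We show that there is no such improvement. We construct one linear system with a linear cost that has, for every large multiple $m$ of 4, an initial schedule with $3m+2$ switchings and the following properties. Here $\phi:=(1+\sqrt5)/2$.

1) For the first $\phi^{2m}$ iterations, $|D_{\sigma_k}|\ge m^{-C}\phi^{-m}$, however the switched sets are chosen. This matches our upper bound up to a power of $m$.
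2) During these iterations, the minimizer of the Hamiltonian keeps one mode sequence and switches transversally. Thus no sliding mode is being built.
3) These iterations account for at most a fraction $1/m$ of the descent that the algorithm of [1] eventually achieves.

We know of no earlier lower bound of this order for a fixed switched system with analytic data.

The construction stores an orbit of a hyperbolic map of the torus in the lengths of successive mode-intervals. The state holds only the last few points of the orbit, so its dimension does not grow with $m$. The resulting schedules form a valley of the cost whose length is exponential in $m$.

Several ingredients are borrowed. A long valley generated by a chaotic recursion is the idea behind Nesterov's Chebyshev–Rosenbrock function [12], where the number of variables grows with the valley's length. Making prescribed orbits optimal by penalizing squared residuals is familiar from Mañé's Lagrangians [13]. We also use elementary forms of shadowing [14], of the second-order analysis of bang-bang controls [15], [16], and of linearization by monomials [17], and we prove what we need. The new task is to make one polynomial cost contain valleys for all these $m$, with transversal switchings and with no stationary points along them.

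Section II states the algorithms and proves the upper bound. Section III constructs the system and proves the lower bound. Section IV draws the consequences for the algorithm of [1], and the appendix contains the proofs of the lemmas.

## II. Problem Formulation and Preliminary Results

A *relaxed control* is a measurable function $u(t)=(u_w(t))_{w\in V}$ with $u_w\ge0$ and $\sum_w u_w=1$. Its state equation is $\dot x=\sum_w u_wf(x,w)$. We identify $V$-valued controls with relaxed controls whose values are unit vectors. A *schedule* is such a control with finitely many switchings. We use the distance

$$\|u-u'\|:=\tfrac12\int_0^T\sum_w|u_w-u'_w|\,dt,$$

which for two schedules is the measure of the set where they differ.

**Assumption 1:** The functions $f(\cdot,w)$ and $L$ are $C^2$. The trajectories of all relaxed controls exist on $[0,T]$ and lie in one compact set.

Define the costate by $\dot p=-\sum_wu_w\frac{\partial f}{\partial x}(x,w)^\top p-\nabla L(x)$ with $p(T)=0$, and put $H_w(u,t):=p(t)^\top f(x(t),w)$. The standard variational formula is

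$$\frac{d}{ds^+}J\big(u+s(u'-u)\big)\Big|_{s=0}=\int_0^T\sum_wH_w(u,t)(u'_w-u_w)\,dt. \tag{3}$$

By Gronwall's inequality, $J$ and $H_w$ are bounded, and there is $C_0>0$ such that

$$|H_w(u,t)-H_w(u',t)|\le C_0\|u-u'\|. \tag{4}$$

Define

$$D_{u,t}:=\min_wH_w(u,t)-\sum_wu_w(t)H_w(u,t),\qquad D_u:=\operatorname*{ess\,inf}_t D_{u,t}.$$

For schedules, $D_u$ is the optimality function of [1]. We denote by $u^+$ a measurable $V$-valued control that minimizes $H_w(u,t)$ over $w$ at every $t$.

### A. The Descent Algorithms

Fix $0<\alpha<\eta<1$ and $\beta\in(0,1)$, as in [1]. Let $\mu$ denote the Lebesgue measure.

**Algorithm 1** [1]: Given $\sigma_k$, compute $\sigma_{k+1}$ as follows.

*Step 1:* If $D_{\sigma_k}=0$, stop. Otherwise, let $S_k:=\{t:D_{\sigma_k,t}\le\eta D_{\sigma_k}\}$.

*Step 2:* For $j=0,1,\ldots$, select a subset of $S_k$ of measure $\lambda=\beta^j\mu(S_k)$. Form $\sigma'$ by replacing $\sigma_k$ with $\sigma_k^+$ on that subset.

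*Step 3:* Let $\sigma_{k+1}$ be the first such $\sigma'$ that satisfies $J(\sigma')-J(\sigma_k)\le\alpha\lambda D_{\sigma_k}$.

In [1] the selected subsets are finite unions of intervals. Our results allow arbitrary measurable selections. The lower bound applies to the following larger class of iterations.

**Definition 1:** Let $\alpha\in(0,1)$. An *$\alpha$-step* takes a relaxed control $u$ to $u'=u+\chi(u^+-u)$, where $\chi:[0,T]\to[0,1]$ is measurable and

$$J(u')-J(u)\le\alpha\int_0^T\chi(t)D_{u,t}\,dt. \tag{5}$$

Every iteration of Algorithm 1 is an $\alpha$-step, because $D_\sigma\le D_{\sigma,t}$ almost everywhere. For indicator functions $\chi$, (5) is the acceptance test used in [5]. Constant functions $\chi$ give the algorithm of [4] with exact minimization of the Hamiltonian.

### B. An Upper Bound

The sets $S_k$ can be very small, so an iteration need not reduce $J$ by a fixed multiple of $D_{\sigma_k}^2$. The following quantitative form of the argument in [1] deals with this.

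**Proposition 1:** Under Assumption 1 there is a constant $C$, depending only on the problem and on $\alpha,\beta,\eta$, such that every run of Algorithm 1 with at least $N\ge1$ iterations satisfies

$$\min_{k\le N}|D_{\sigma_k}|\le CN^{-1/2}.$$

*Proof:* Put $d_k:=|D_{\sigma_k}|$ and $\lambda_k:=\|\sigma_{k+1}-\sigma_k\|$. By (3) and (4), a trial of measure $\lambda$ satisfies $J(\sigma')-J(\sigma_k)\le-\eta d_k\lambda+C_0\lambda^2$. It is therefore accepted if $\lambda\le(\eta-\alpha)d_k/C_0$.

If the first trial is accepted, then all of $S_k$ is switched, and (4) gives $d_{k+1}\le\eta d_k+2C_0\lambda_k$. Otherwise $\lambda_k>\beta(\eta-\alpha)d_k/C_0$, and (4) gives $d_{k+1}\le d_k+2C_0\lambda_k$. In both cases,

$$d_{k+1}\le\eta d_k+C_1\lambda_k$$

for a constant $C_1$. We may assume that $\varepsilon:=\min_{k\le N}d_k>0$. By Step 3, for $k<N$,

$$\log\frac{d_{k+1}}{d_k}\le\eta-1+\frac{C_1\lambda_k}{d_k}\le\eta-1+\frac{C_1\big(J(\sigma_k)-J(\sigma_{k+1})\big)}{\alpha\varepsilon^2}.$$

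Summation yields $(1-\eta)N\le C_1(\sup J-\inf J)/(\alpha\varepsilon^2)+\log(d_0/\varepsilon)$. The assertion follows, since $d_0$ is bounded and $\log(d_0/\varepsilon)\le d_0^2/\varepsilon^2$. ∎

**Remark 1:** Let $F$ be analytic near a compact subset of $R^n$. The Łojasiewicz inequality [10] states that near a critical point $a$, $|\nabla F|\ge c|F-F(a)|^\theta$ for some $c>0$ and $\theta<1$. By compactness, $|\nabla F|\ge c\operatorname{dist}(F,Z)$ on the whole set, for some finite $Z\subset R$. An Armijo gradient step reduces $F$ by at least a fixed multiple of $|\nabla F|^2$. Hence only $O(1/d)$ iterates in the set have $|\nabla F|\in[d,2d]$, and only $O(1/\varepsilon)$ have $|\nabla F|\ge\varepsilon$. This standard bound is uniform in the initial point.

## III. Lower Bound for a Switched Linear System

The main result of the paper is the following.

**Proposition 2:** There exist a dimension $n$, fourteen strictly triangular matrices $A_v\in R^{n\times n}$, a linear function $L$, an initial state $x_0$, and a constant $C$, such that the problem with $f(x,v)=A_vx$ and $T=2$ has the following property.

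For every $\alpha\in(0,1)$ and every sufficiently large multiple $m$ of 4, there is a schedule $\sigma_0$ with $3m+2$ switchings such that every sequence of $\alpha$-steps $u_0=\sigma_0,u_1,\ldots$ satisfies

$$|D_{u_k}|\ge m^{-C}\phi^{-m}\qquad\text{for all }k\le\phi^{2m}. \tag{6}$$

For these $k$, $u_k^+$ is a schedule with the mode sequence of $\sigma_0$. At each of its switchings, the difference of the two competing Hamiltonians has a nonzero time-derivative.

We first describe the trajectories that make up the valley, then define the system, and then prove the proposition.

### A. A Family of Polygonal Paths

Call a real sequence $(y_j)_{j\in\mathbb Z}$ *admissible* if there are angles $\theta_n$ such that

$$y_{3n+l}=\cos(\theta_n+2\pi l/3)\quad(l=0,1,2),\qquad\theta_n=\theta_{n-1}+\theta_{n-2}. \tag{7}$$

These sequences are parameterized by the point $(\theta_0,\theta_1)$ of a torus. Each triple in (7) sums to zero, so every sum of consecutive terms lies in $[-2,2]$.

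Any two terms of a triple determine $(\cos\theta_n,\sin\theta_n)$ linearly. Any six consecutive terms include at least two terms from each of two consecutive triples, and all the angles are integer combinations of two consecutive ones. Thus every term is a polynomial in any six consecutive terms. In particular, there are polynomials $\pi_j^\pm$, depending only on $j$ modulo 3, such that all admissible sequences satisfy

$$y_j=\pi_j^+(y_{j-6},\ldots,y_{j-1})=\pi_j^-(y_{j+1},\ldots,y_{j+6}).$$

It also follows that the set $Z_j\subset[-1,1]^{10}$ of admissible blocks $(y_{j-10},\ldots,y_{j-1})$ is algebraic. Its equations say that the two recovered pairs $(\cos\theta_n,\sin\theta_n)$ have unit length, and that the ten entries are the corresponding polynomials in them.

Let $Y\in R^{12}$, with indices taken modulo 12. Let $b_w$ be the vector with $+1$ in position $w$, $-1$ in position $w+1$, and zeros elsewhere. For any real sequence $y$, define points $Y^j$ by

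$$Y^j_l=y_l\quad(j-11\le l\le j-1),\qquad Y_j^j=-200-\sum_{l=j-11}^{j-1}y_l. \tag{8}$$

Then

$$Y^{j+1}=Y^j+R_jb_j,\qquad R_j:=200+\sum_{l=j-11}^{j}y_l. \tag{9}$$

For an admissible sequence we have $198\le R_j\le202$, and we call $[Y^j,Y^{j+1}]$ its *$j$th segment*. Along this segment the value $y_j$ is written and the value $y_{j-11}$ is erased.

For $w$ modulo 12, define the polynomials

$$\begin{aligned}
a_w&:=\pi_{w+1}^-(Y_{w+2},\ldots,Y_{w+7})-Y_{w+1},\\
r_w&:=\pi_w^+(Y_{w-6},\ldots,Y_{w-1})-Y_w,\\
G_w&:=-a_wr_wr_{w-1}.
\end{aligned}$$

At the point $Y^j+sb_j$ of the $j$th segment,

$$a_j=s,\qquad r_j=R_j-s,\qquad r_{j-1}=r_{j-2}=0. \tag{10}$$

Hence $G_j$ vanishes on that segment, and $\nabla G_j$ vanishes at both of its endpoints.

We need two penalties. Let $E_w$ be the sum of squares of the equations of $Z_w$, evaluated at $(Y_{w-10},\ldots,Y_{w-1})$. For $w$ divisible by 3, put

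$$z_w:=\tfrac23\sum_{l=0}^2Y_{w-3+l}\,e^{-2\pi\mathrm il/3},$$

$$\hat E_w:=\big(\operatorname{Im}(z_w\bar z_{w-3}\bar z_{w-6})\big)^2+\tfrac14(|z_w|^2-1)^2+\tfrac19(Y_{w-3}+Y_{w-2}+Y_{w-1})^2.$$

For other $w$, put $\hat E_w:=0$. Both $E_j$ and $\hat E_j$ are nonnegative and constant in the direction $b_j$. They vanish, with their gradients, on the $j$th segment.

**Lemma 1:** There is $\Lambda>0$ such that, on the $j$th segment of every admissible sequence, for every $w\not\equiv j$ and $\iota\in[0,1]$,

$$\Lambda E_w+b_w\cdot\nabla(G_j-G_w)+\iota G_w\ \ge\ \begin{cases}\min\{1,r_j\},&w\equiv j+1,\\ \min\{1,a_j\},&w\equiv j-1,\\ 1,&\text{otherwise.}\end{cases}$$

*Proof:* See the appendix. ∎

### B. The System

The modes are a starting mode $\mathsf s$, the *cyclic* modes $0,\ldots,11$, and an ending mode $\mathsf e$. Let $X_w(t):=\int_0^tu_w$ be the time spent in mode $w$. Write $\partial_w:=\partial/\partial X_w$ and $\omega:=2-t$.

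Let $F_n$, $n\in\mathbb Z$, be the Fibonacci numbers, with $F_0=0$ and $F_1=1$. Denote by $y^h$ the admissible sequence with

$$\theta_n=F_n\vartheta,\qquad\vartheta:=2\arctan h.$$

Let $Y^*(h)$ be the point of its 0th segment at which $Y_0=-100$. Its coordinates are polynomials in $h$ divided by powers of $1+h^2$. Define

$$Y(X):=Y^*(X_{\mathsf s})+\frac1{X_{\mathsf s}}\sum_{w=0}^{11}X_wb_w. \tag{11}$$

Put $G_{\mathsf e}:=G_0+(Y_0+100)^2$ and $E_{\mathsf e}=\hat E_{\mathsf e}:=0$. Let $\kappa(h):=h^K(1+h^2)^K$. Choose the integer $K\ge4$ so large that $\kappa(X_{\mathsf s})P(Y(X))$ is a polynomial divisible by $X_{\mathsf s}^3$ whenever $P$ is one of $E_w,\hat E_w,G_w$. Set $M:=12K+2$ and, for $w\ne\mathsf s$,

$$U_w(t,X):=\omega^2X_{\mathsf s}\,\kappa(X_{\mathsf s})\,G_w(Y(X)).$$

Define $\ell_w:=\ell^1_w+\ell^2_w+\ell^3_w$, where $\ell^2_{\mathsf s}:=0$ and

$$\begin{aligned}
\ell^1_w&:=\omega\big(\mathbf 1_{w=\mathsf s}(t-X_{\mathsf s})+\mathbf 1_{w\ne\mathsf e}X_{\mathsf e}\big),\\
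\ell^2_w&:=\omega^2\kappa(X_{\mathsf s})(\Lambda E_w+\hat\Lambda\hat E_w)(Y(X))-(\partial_t+\partial_w)U_w\qquad(w\ne\mathsf s),\\
\ell^3_w&:=\omega\,\mathbf 1_{w=\mathsf s}X_{\mathsf s}^M.
\end{aligned} \tag{12}$$

The constant $\hat\Lambda>0$ is fixed in Lemma 3. The first term places $\mathsf s$ first and $\mathsf e$ last. The second creates the valley, and the third gives it a slope.

Each $\ell_w$ is a polynomial in $(t,X)$ that is divisible by $\omega$. Let the state $x$ consist of all monomials in $(t,X)$ up to the largest degree of the $\ell_w$, together with one more coordinate $\zeta$ that satisfies $\dot\zeta=\ell_v/\omega$ and $\zeta(0)=0$. In mode $v$, the monomials evolve by the operator $\partial_t+\partial_v$, which lowers degrees. Thus $\dot x=A_vx$ with strictly triangular matrices $A_v$, and Assumption 1 holds. With $L(x):=\zeta$, integration by parts gives

$$J(u)=\int_0^2\sum_wu_w(t)\,\ell_w(t,X(t))\,dt. \tag{13}$$

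Only differences of Hamiltonians matter, and (3) determines them. We may therefore use

$$H_w(u,t)=\ell_w(t,X(t))+\int_t^2\sum_iu_i(s)\,\partial_w\ell_i(s,X(s))\,ds. \tag{14}$$

We write $J^i$ and $H^i$ for the parts of (13) and (14) that come from $\ell^i$, and put $J^0:=J^1+J^2$ and $H^0:=H^1+H^2$. Note that $J^3\ge0$.

### C. The Valley and Its Neighborhood

From now on, $m$ is a sufficiently large multiple of 4, and

$$\delta:=m^{-2},\qquad\rho:=\delta^{2K}.$$

The letters $c$ and $C$ denote positive constants that do not depend on $m$ and may change between occurrences.

For $|h-\delta|\le2\delta^2$, define a schedule $\gamma_h$ as follows. It uses mode $\mathsf s$ until $\tau_0=h$, when $Y=Y^*(h)$. For $j=0,\ldots,3m$, it uses mode $j$ modulo 12 on the *arc* $[\tau_j,\tau_{j+1}]$, during which $Y$ follows the $j$th segment of $y^h$. The last arc, whose mode is 0, is stopped when $Y_0=-100$. After $\tau_{3m+1}$ the mode is $\mathsf e$. The *valley* $\Gamma$ is the compact set of these schedules.

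Put $t_0:=\delta$, $t_j:=(200j-99)\delta$ for $1\le j\le3m$, and $t_{3m+1}:=(600m+1)\delta$. By (9) and the bound on sums of consecutive terms, $|\tau_j/h-t_j/\delta|\le27$. Hence $|\tau_j-t_j|\le28\delta$. The *windows*

$$W_j:=[t_j-40\delta,\ t_j+40\delta]\cap[0,2]$$

are disjoint and lie in $[0,1]$.

Let $\mathcal U$ be the set of relaxed controls that agree with $\gamma_\delta$ outside the windows and, in $W_j$, use only the two modes that meet at $\tau_j$. This set is convex and contains $\Gamma$. Put $h(u):=X_{\mathsf s}(2)$, so that $|h(u)-h(u')|\le\|u-u'\|$, and define the *tube*

$$\mathcal T:=\{u\in\mathcal U:\ \operatorname{dist}(u,\Gamma)\le\rho,\ |h(u)-\delta|\le\delta^2\}.$$

The next four lemmas are proved in the appendix. The first says that the valley consists of strict extremals of $J^0$.

**Lemma 2:** Let $\gamma\in\Gamma$, $t\in[0,2]$, and $w\in V$. If $\Delta$ is the distance from $t$ to the set where $\gamma$ uses $w$, then

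$$H^0_w(\gamma,t)-H^0_{\gamma(t)}(\gamma,t)\ge c\,\delta^K\omega\min\{1,\Delta/\delta\}.$$

Call a schedule *regular* if it has the mode sequence of $\gamma_\delta$ and, for some $\gamma\in\Gamma$, each of its switching times is within $\delta^K$ of the corresponding one of $\gamma$.

**Lemma 3:** The constant $\hat\Lambda$ can be chosen, independently of $m$, so that every regular schedule $\sigma$ satisfies:

1) if $|h(\sigma)-\delta|\le\delta^2$, then $J^0(\sigma)\ge\delta^{2K+1}\operatorname{dist}(\sigma,\Gamma)^2$;
2) $\max_j|\partial J/\partial\tau_j|\ge c\,\delta^M\phi^{-m}$.

The iterates need not be regular, since a selection rule can create many new switchings. The following lemma covers them as well.

**Lemma 4:** Let $u\in\mathcal T$. Then $u^+$ is unique up to a null set. It is a regular schedule in $\mathcal U$, and its switchings have the transversality property of Proposition 2. Moreover, for every $u'=u+\chi(u^+-u)$ with $0\le\chi\le1$,

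$$-\int_0^2\chi D_{u,t}\,dt\ \ge\ \delta^{2K+1}\|u'-u\|^2. \tag{15}$$

Finally,

$$J^0(u)\ \ge\ \tfrac12\delta^{2K+1}\operatorname{dist}(u,\Gamma)^2, \tag{16}$$

$$\|u^+-u\|\ \le\ \delta^{-K-1}\big(\operatorname{dist}(u,\Gamma)+\delta^{M-1}\big), \tag{17}$$

$$|D_u|\ \ge\ \delta^{M+2K+2}\phi^{-m}. \tag{18}$$

The last lemma says that the tube is exponentially long and has no shortcuts.

**Lemma 5:** Let $u_0,\ldots,u_k\in\mathcal U$ be within distance $\rho$ of $\Gamma$. Suppose that $u_0=\gamma_\delta$ and that $\lambda_i:=\|u_{i+1}-u_i\|\le\rho/2$ for $i<k$. Then

$$|h(u_k)-\delta|\le\operatorname{dist}(u_k,\Gamma)+C\delta^{-1}\phi^{-m}\Big(\rho+\sum_{i<k}\lambda_i\Big).$$

*Proof of Proposition 2:* Take $\sigma_0:=\gamma_\delta$, with $m$ so large that also $\delta\le\alpha$. Along $\gamma_h$ the active $\ell^1_w$, $E_w$, $\hat E_w$, and $U_w$ vanish. Hence $J^0(\gamma_h)=0$ and

$$J(\gamma_h)=g(h):=\int_0^h(2-t)t^M\,dt.$$

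By (5), every iterate satisfies $J^0(u_k)\le J(u_k)\le g(\delta)\le\delta^M$.

Suppose that $u_k\in\mathcal T$. Since $M-2K-1=10K+1$, (16) and then (17) give

$$\operatorname{dist}(u_k,\Gamma)\le\delta^{5K},\qquad\lambda_k:=\|u_{k+1}-u_k\|\le2\delta^{4K-1}\le\rho/2. \tag{19}$$

Also $u_{k+1}\in\mathcal U$, because $u_k^+\in\mathcal U$. Thus $u_{k+1}$ is within $\rho$ of $\Gamma$, and it can leave $\mathcal T$ only by having $|h(u_{k+1})-\delta|>\delta^2$.

Now suppose that $u_0,\ldots,u_k\in\mathcal T$ and $k\le\phi^{2m}$. By (16), $J(u_k)\ge0$. Summing (5) and using (15), we obtain

$$\sum_{i<k}\lambda_i^2\le\alpha^{-1}\delta^{M-2K-1}\le\delta^{10K}.$$

The Cauchy–Schwarz inequality gives $\sum_{i<k}\lambda_i\le\phi^m\delta^{5K}$. By Lemma 5,

$$|h(u_k)-\delta|\le C\delta^{5K-1}. \tag{20}$$

Consequently $|h(u_{k+1})-\delta|\le C\delta^{5K-1}+\rho/2\le\delta^2$, and so $u_{k+1}\in\mathcal T$.

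By induction, $u_k\in\mathcal T$ for all $k\le\phi^{2m}$. Lemma 4 now gives (6), with $C=2(M+2K+2)$, as well as the assertion about $u_k^+$. ∎

## IV. Consequences for the Mode-Switching Algorithm

In this section the system is the one of Proposition 2. We fix parameters $0<\alpha<\eta<1$ and $\beta\in(0,1)$, and any selection rule for Algorithm 1. Along a schedule, the functions (14) are piecewise polynomial in $t$. Hence the rules of [1], which select finite unions of intervals, are available at every iteration.

**Corollary 1:** Let $N(\varepsilon)$ be the supremum, over all initial schedules, of the first $k$ with $|D_{\sigma_k}|\le\varepsilon$. There is a constant $C$ such that, for all small $\varepsilon>0$,

$$\frac{\varepsilon^{-2}}{\log^C(1/\varepsilon)}\le N(\varepsilon)\le C\varepsilon^{-2}.$$

The lower bound already holds for an initial schedule with $O(\log(1/\varepsilon))$ switchings.

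*Proof:* The upper bound is Proposition 1. For the lower bound, let $C'$ be the exponent in (6), and let $m$ be the largest multiple of 4 with $m^{-C'}\phi^{-m}>\varepsilon$. Then $m=O(\log(1/\varepsilon))$ and $N(\varepsilon)>\phi^{2m}$. By maximality, $\phi^{m}\ge\phi^{-4}(m+4)^{-C'}\varepsilon^{-1}$. ∎

The rapid initial descent observed in [1] cannot be guaranteed either, even for linear systems.

**Corollary 2:** Run Algorithm 1 from the schedule $\sigma_0$ of Proposition 2. Let $N:=\lfloor\phi^{2m}\rfloor$ and $J_\infty:=\inf_kJ(\sigma_k)$. For large $m$,

$$J(\sigma_0)-J(\sigma_N)\le\frac1m\big(J(\sigma_0)-J_\infty\big).$$

*Proof:* By (19) and (20), $\sigma_N$ is within $\delta^{5K}$ of some $\gamma_h$ with $|h-\delta|\le C\delta^{5K-1}$. On the segment between these two controls, $|H^3_w|\le C\delta^{M-1}$. Since $J(\sigma_N)\ge J^3(\sigma_N)$,

$$J(\sigma_0)-J(\sigma_N)\le g(\delta)-g(h)+C\delta^{M+5K-1}\le C\delta^{M+5K-1}.$$

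By (18) the run cannot stop in $\mathcal T$, and by Proposition 1 it cannot stay there forever. Let $\sigma_{N'}$ be its first iterate outside $\mathcal T$. By the observation following (19), Lemma 5 applies and yields $\sum_{k<N'}\lambda_k\ge c\delta^3\phi^m$. Step 3 and (18) then give

$$J(\sigma_0)-J_\infty\ge c\alpha\delta^{M+2K+5}.$$

The ratio of the two bounds is at most $C\alpha^{-1}\delta^{3K-6}$, which is less than $1/m$ for large $m$. ∎

**Remark 2:** These are worst-case statements over initial schedules. We do not claim that one infinite run on this system is equally slow at every accuracy. The state dimension is fixed but large, and we have not tried to minimize it or the number of modes. We leave open whether two modes suffice.

## V. Appendix

**Proof of Lemma 1.** We first locate the zeros of $E_w$ on the $j$th segment. If $w\equiv j+1$, the argument of $E_w$ is an admissible block whose last entry has been reduced by $r_j$. The other nine entries determine the admissible value of that entry, so $E_w=0$ only where $r_j=0$. Likewise, if $w\equiv j-1$, then $E_w=0$ only where $a_j=0$. For any other $w\not\equiv j$, the argument contains both $Y_j$ and $Y_{j+1}$. Their sum is at most $-198$, so $E_w>0$.

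Let $Q:=b_w\cdot\nabla(G_j-G_w)+\iota G_w$. The definitions give the identities

$$b_w\cdot\nabla a_w=1,\qquad b_w\cdot\nabla r_w=-1,\qquad b_w\cdot\nabla r_{w-1}=b_w\cdot\nabla r_{w-2}=0.$$

Hence $-b_w\cdot\nabla G_w=(r_w-a_w)r_{w-1}$. On the segment, $\nabla G_j=-a_jr_j\nabla r_{j-1}$. Using (10), we find

$$Q=a_jr_j\quad(w\equiv j-1),\qquad Q=r_j(r_w-a_w-\iota a_wr_w)\quad(w\equiv j+1).$$

In the first case, the factor multiplying $a_j$ equals $R_j\ge198$ where $a_j=0$. In the second, the factor multiplying $r_j$ equals $R_{j+1}\ge198$ where $r_j=0$.

The parameters range over a compact set, since a shift by 12 preserves admissibility. Thus there is a uniform $s_0>0$ such that $Q\ge a_j$ in the first case when $a_j<s_0$, and $Q\ge r_j$ in the second case when $r_j<s_0$. At all remaining points, and for all other $w\not\equiv j$, $E_w$ has a positive lower bound while $Q$ is bounded. A large $\Lambda$ makes $\Lambda E_w+Q\ge1$ there. ∎

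**Proof of Lemma 2.** Let $\gamma=\gamma_h$ and $\tau:=\tau_{3m+1}$. Divide the modes into three classes: starting, cyclic, and ending. They occupy the intervals $[0,h]$, $[h,\tau]$, and $[\tau,2]$. Let $\Delta'$ be the distance from $t$ to the interval of the class of $w$.

By (14), all cyclic modes have the same $H^1$, and

$$H^1_{\mathsf s}-H^1_0=\omega\cdot(t-h)_+-\int_{\min(t,h)}^h\omega,\qquad H^1_{\mathsf e}-H^1_0=\int_{\min(t,\tau)}^\tau\omega-\omega\cdot(t-\tau)_+.$$

Since $1\le\omega\le2$ on $[0,\tau]$, it follows that

$$H^1_w-H^1_{\gamma(t)}\ge\omega\Delta'/2. \tag{21}$$

Next consider $H^2$. For $t\ge h$, the integral term in (14) equals $\partial_wU_{\gamma(t)}(t,X(t))$. Indeed, both expressions vanish at $t=2$. They have the same derivative between switchings, because the active penalties vanish with their gradients. The second expression is also continuous at the switchings, where the two functions $G$ agree together with their gradients.

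The active $G$ vanishes along $\gamma$. Hence, on arc $j$ and for cyclic $w$,

$$H^2_w-H^2_j=\omega^2\kappa(h)\Big(\Lambda E_w+\hat\Lambda\hat E_w+b_w\cdot\nabla(G_j-G_w)+\frac{2h}{\omega}G_w\Big). \tag{22}$$

We have $a_0\ge98$ on arc 0 and $r_0\ge99$ on arc $3m$. Therefore Lemma 1 proves the assertion whenever $\gamma(t)$ and $w$ are both cyclic. It also shows that

$$H^2_w-H^2_0\ge c\delta^K\quad\text{at }t=h\text{ and }t=\tau,\text{ for cyclic }w\ne0. \tag{23}$$

At $t=h$ we have $H^2_{\mathsf s}-H^2_0=(\partial_t+\partial_{\mathsf s})U_0=0$, because $G_0(Y^*(h))=0$ identically in $h$. At $t=\tau$ we have $H^2_{\mathsf e}-H^2_0=\partial_t(U_0-U_{\mathsf e})=0$.

It remains to treat modes $w$ and $\gamma(t)$ of different classes. The polynomials $\ell^2_w$ are divisible by $\omega X_{\mathsf s}^3$, and $X_{\mathsf s}\le2\delta$. Hence $H^2_w$ is Lipschitz in $t$ with constant $C\delta^2$, and $|H^2_w|\le C\delta^2\omega$. If $\Delta'\ge\delta$, then (21) gives $H^0_w-H^0_{\gamma(t)}\ge\omega\delta/4$, which suffices.

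If $\Delta'<\delta$, let $t^*\in\{h,\tau\}$ be the nearest point of the interval of the class of $w$. Then $\gamma(t)$ is one of the two modes meeting at $t^*$, and

$$(H^0_w-H^0_{\gamma(t)})(\gamma,t)\ge\Delta'/4+(H^2_w-H^2_{\gamma(t)})(\gamma,t^*).$$

If $w$ is the other mode meeting at $t^*$, the last term is zero and $\Delta=\Delta'$. Otherwise the last term is at least $c\delta^K$, by (23). ∎

**Proof of Lemma 3.** *Coordinates.* For a regular schedule $\sigma$, put $h:=\tau_0$ and

$$y_j:=y_j^h\ \ (j<0),\qquad y_j:=Y_j(\tau_{j+1})\ \ (0\le j<3m),\qquad\xi_m:=Y_0(\tau_{3m+1})+100.$$

Then $Y(\tau_j)$ is the point $Y^j$ of (8) for $1\le j\le3m$. The scaled arc lengths $\bar R_j:=(\tau_{j+1}-\tau_j)/h$ are

$$\bar R_0=100+y_0,\qquad\bar R_j=R_j\ \ (0<j<3m),\qquad\bar R_{3m}=100+\xi_m+\sum_{l=3m-11}^{3m-1}y_l. \tag{24}$$

Thus $(h,y_0,\ldots,y_{3m-1},\xi_m)$ are smooth coordinates for the switching times.

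By regularity and (11), these coordinates differ from those of some $\gamma\in\Gamma$ by at most $Cm\delta^{K-1}$. For $0\le n<m$ we may therefore write

$$y_{3n+l}=\varrho_n\cos(\theta_n+2\pi l/3)+\nu_n,\qquad\theta_n=\theta_{n-1}+\theta_{n-2}+\epsilon_n,$$

with small *defects* $\xi_n:=(\epsilon_n,\varrho_n-1,\nu_n)$. For $n<0$ we take $\theta_n=F_n\vartheta$ and $\xi_n=0$. Then $(h,\xi_0,\ldots,\xi_m)$ are local coordinates, and

$$\bar\xi:=\max_n|\xi_n|\le Cm\delta^{K-1},\qquad\sum_n|\xi_n|\le C\delta^{K-2}. \tag{25}$$

*The cost.* We have $J^1(\sigma)=0$ and $J^3(\sigma)=g(h)$. Integrating $\ell^2$ between switchings gives $J^2(\sigma)=h\kappa(h)\Psi$, where

$$\Psi=\sum_{j=1}^{3m}\Big[q_j(\Lambda E_j+\hat\Lambda\hat E_j)+\omega(\tau_j)^2(G_j-G_{j-1})\Big](Y^j)+\omega(\tau_{3m+1})^2\xi_m^2$$

and $q_j:=\int_0^{\bar R_j}(2-\tau_j-hs)^2ds\in[1,C]$.

We call the terms containing $\hat\Lambda$ *principal*. They occur for $j=3n+3$, $0\le n<m$, and

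$$\hat E_j(Y^j)=(\varrho_n\varrho_{n-1}\varrho_{n-2})^2\sin^2\epsilon_n+\tfrac14(\varrho_n^2-1)^2+\nu_n^2=|\xi_n|^2\big(1+O(\bar\xi)\big). \tag{26}$$

We call the other terms in the brackets *secondary*. With $n=\lfloor(j-1)/3\rfloor$, each is $q_j$ or $\omega(\tau_j)^2$ times one of finitely many smooth functions

$$\Phi(\theta_{n-4},\theta_{n-3};\xi),\qquad\xi=(\xi_{n-4},\ldots,\xi_n),$$

which are periodic in the angles. When $\xi=0$, the point $Y^j$ belongs to an admissible sequence, so $E_j$, $G_j$, and $G_{j-1}$ vanish there with their gradients. Consequently,

$$|\Phi|+|\partial_\theta\Phi|\le C|\xi|^2,\qquad|\partial_\xi\Phi|\le C|\xi|, \tag{27}$$

with $C$ independent of $\hat\Lambda$. Each defect occurs in a bounded number of terms. For large $\hat\Lambda$, (26) and (27) therefore give

$$\Psi\ge\sum_{n=0}^m|\xi_n|^2. \tag{28}$$

*Part 1.* We find an exact orbit near the approximate one. For an angle $\vartheta'$, put $e_n:=\theta_n-F_n\vartheta'$, $e_n^+:=e_n+e_{n-1}/\phi$, and $e_n^-:=e_n-\phi e_{n-1}$. Then, for $0\le n<m$,

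$$e_n^+=\phi e_{n-1}^++\epsilon_n,\qquad e_n^-=-\phi^{-1}e_{n-1}^-+\epsilon_n,\qquad e_{-1}^+=\phi^{-2}(\vartheta-\vartheta').$$

Choose $\vartheta'$ so that $e_{m-1}^+=0$. Solving the first recursion backwards gives $|e_n^+|\le C\bar\xi$ for $-1\le n<m$, and hence $|\vartheta-\vartheta'|\le C\bar\xi$. Solving the second forwards gives $|e_n^-|\le C\bar\xi$. Thus $|e_n|\le C\bar\xi$ for $-4\le n<m$.

Let $h':=\tan(\vartheta'/2)$. By (25), $|h'-h|\le C\bar\xi\le\delta^2$, so $\gamma_{h'}\in\Gamma$. By (24), corresponding switching times of $\sigma$ and $\gamma_{h'}$ differ by at most $Cm\bar\xi$. Hence $\operatorname{dist}(\sigma,\Gamma)\le C\bar\xi/\delta$. Now (28) gives $J^0(\sigma)\ge c\delta^{K+3}\operatorname{dist}(\sigma,\Gamma)^2$, which implies part 1.

*Part 2.* We differentiate in a direction that moves along the valley and also enlarges the defects. Denoting this derivative by a prime, set

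$$h'=1,\qquad\xi_n'=B\phi^n\xi_n\quad(0\le n\le m),$$

where the constant $B\ge1$ is chosen below. By (25), $B\sum_n|\xi_n|\le1$ for large $m$.

Since $\phi^2=\phi+1$, the recursion for the angles gives, by induction,

$$|\theta_n'|\le\phi^n\Big(C+B\sum_{l\le n}|\xi_l|\Big).$$

Together with (24), this shows that

$$|y_j'|,\ |\bar R_j'|,\ |\tau_j'|,\ |q_j'|\ \le\ C\phi^{j/3}, \tag{29}$$

with $C$ independent of $B$ and $\hat\Lambda$.

The explicit formula in (26) gives $\hat E_{3n+3}'=2B\phi^n|\xi_n|^2(1+O(\bar\xi))$. Hence

$$(q_{3n+3}\hat E_{3n+3})'\ge(B-C)\phi^n|\xi_n|^2,\qquad\big(\omega(\tau_{3m+1})^2\xi_m^2\big)'\ge(B-C)\phi^m\xi_m^2.$$

Fix $B\ge C+1$ for this $C$. By (27) and (29), the derivatives of the secondary terms total at most $C'\sum_{n<m}\phi^n|\xi_n|^2$ in absolute value. Here $C'$ depends on $B$ and $\Lambda$, but not on $\hat\Lambda$ or $m$. Now fix $\hat\Lambda\ge C'$, large enough also for (28).

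Then $\Psi\ge0$ and $\Psi'\ge0$. Since $h\kappa(h)$ is increasing,

$$J'\ge\frac{dg}{dh}=(2-h)h^M\ge c\delta^M.$$

On the other hand, $\sum_j|\tau_j'|\le C\phi^m$ by (29). This proves part 2. ∎

**Proof of Lemma 4.** *Switching functions.* Fix $\gamma\in\Gamma$, with switching times $\tau_j$, and consider any $u\in\mathcal U$ with $\|u-\gamma\|\le\rho$. Let $\bar H$ stand for either $H$ or $H^0$, and let $\bar\ell$ be the corresponding cost rates. All the rates are divisible by $\omega$, and $X_{\mathsf s}\le2\delta$. Hence (14) gives

$$|\bar H_w(u,t)-H_w^0(\gamma,t)|\le C\omega\big(\|u-\gamma\|+\delta^{M-1}\big)\le C\omega\delta^{2K}. \tag{30}$$

Let $i$ and $w$ be the modes before and after $\tau_j$, and put $\psi_j(t):=\bar H_i(u,t)-\bar H_w(u,t)$. In $W_j$ we have $u_i+u_w=1$, so differentiation of (14) gives

$$\dot\psi_j=\partial_t(\bar\ell_i-\bar\ell_w)+\partial_w\bar\ell_i-\partial_i\bar\ell_w. \tag{31}$$

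This is a fixed polynomial in $(t,X(t))$, and it does not involve $u(t)$.

For $u=\gamma$ and $\bar H=H^0$, Lemma 2 implies that $\psi_j(\tau_j)=0$ and $\dot\psi_j(\tau_j)\ge c\delta^{K-1}$. In the general case, (31) differs from that value by at most $C\delta^K$ on the interval $I_j:=[\tau_j-\delta^K,\tau_j+\delta^K]\subset W_j$. Therefore

$$\dot\psi_j\ge\delta^K\quad\text{on }I_j. \tag{32}$$

By Lemma 2 and (30), every mode $v$ whose set of use in $\gamma$ is at distance at least $\delta^K$ from $t$ satisfies

$$\bar H_v(u,t)-\bar H_{\gamma(t)}(u,t)\ge c\omega\delta^{2K-1}. \tag{33}$$

Thus, for $t<2$ outside the intervals $I_j$, the unique minimizing mode is $\gamma(t)$. Inside $I_j$ only $i$ and $w$ compete, and $\psi_j$ has exactly one zero $\tau_j^+$. This proves the assertions about $u^+$.

Moreover, if $t'=\tau_j^+$ or $|t'-\tau_j|\le\rho$, then

$$\frac{\psi_j(t)-\psi_j(t')}{t-t'}\ge\delta^{2K}\qquad(t\in W_j,\ t\ne t'). \tag{34}$$

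For $t\in I_j$ this follows from (32). For $t\notin I_j$ it follows from (33), since $|\psi_j(t')|\le C\delta^{2K}$ and $|t-t'|\le1$.

We also use the following elementary fact. If $0\le\varphi\le1$, then $\int\varphi(t)|t-t'|\,dt\ge\frac14(\int\varphi)^2$. Let $\tilde u,\tilde u'\in\mathcal U$, and put $\varphi:=\frac12\sum_v|\tilde u_v-\tilde u'_v|$. Since $4(3m+2)\le1/\delta$, the Cauchy–Schwarz inequality gives, for any points $t_j'$,

$$\sum_j\int_{W_j}\varphi(t)|t-t_j'|\,dt\ge\delta\|\tilde u-\tilde u'\|^2. \tag{35}$$

From now on, $u\in\mathcal T$ and $\gamma$ is a nearest point of $\Gamma$.

*Proof of (15).* Outside the windows, $D_{u,t}=0$. In $W_j$, (34) gives

$$-D_{u,t}=|u_i-u_i^+|\,|\psi_j(t)|\ge\delta^{2K}|u_i-u_i^+|\,|t-\tau_j^+|. \tag{36}$$

Multiply by $\chi$, integrate, and apply (35).

*Proof of (16).* Let $\sigma\in\mathcal U$ be the schedule that switches once in each window and spends as much time in each mode there as $u$ does. Its switching times $\tau_j^\sigma$ satisfy $\sum_j|\tau_j^\sigma-\tau_j|\le\|u-\gamma\|\le\rho$. Thus $\sigma$ is regular, $h(\sigma)=h(u)$, and the segment from $\sigma$ to $u$ stays within $\rho$ of $\gamma$.

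Since $\int_{W_j}(u_i-\sigma_i)\,dt=0$, the derivative of $J^0$ along that segment is

$$\sum_j\int_{W_j}\big(\psi_j(t)-\psi_j(\tau_j^\sigma)\big)(u_i-\sigma_i)\,dt,$$

where $\psi_j$ is formed from $H^0$ at the current point of the segment. Note that $(u_i-\sigma_i)(t-\tau_j^\sigma)\ge0$. By (34) and (35),

$$J^0(u)-J^0(\sigma)\ge\delta^{2K+1}\|u-\sigma\|^2.$$

Part 1 of Lemma 3 and the triangle inequality now give (16).

*Proof of (17).* By (30) and (32), $|\tau_j^+-\tau_j|\le C\delta^{-K}(\|u-\gamma\|+\delta^{M-1})$. Sum over the $3m+2$ switchings, and use $\|u^+-u\|\le\|u^+-\gamma\|+\|\gamma-u\|$.

*Proof of (18).* The derivative of $J$ with respect to the $j$th switching time of $u^+$ is $(H_i-H_w)(u^+,\tau_j^+)$. Since $(H_i-H_w)(u,\tau_j^+)=0$, its magnitude is at most $C\|u^+-u\|$. Part 2 of Lemma 3 gives

$$\|u^+-u\|\ge c\delta^M\phi^{-m}. \tag{37}$$

Suppose that (18) fails, and put $d:=\delta^{M+2}\phi^{-m}$. By (36), $|u_i-u_i^+|\le\min\{1,d/|t-\tau_j^+|\}$ almost everywhere in $W_j$. Integration yields

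$$\|u^+-u\|\le2(3m+2)\,d\,\big(1+\log(1/d)\big)\le Cm^2d=C\delta^{M+1}\phi^{-m}.$$

This contradicts (37) for large $m$. ∎

**Proof of Lemma 5.** Suppose first that $\gamma_h,\gamma_{h'}\in\Gamma$ and $\|\gamma_h-\gamma_{h'}\|\le3\rho$. Let $\vartheta$ and $\vartheta'$ be their angles. Corresponding switching times differ by at most $3\rho$, so (11) gives $|y_j^h-y_j^{h'}|\le C\rho/\delta$ for $0\le j<3m$. Hence $F_n(\vartheta-\vartheta')$ is within $C\rho/\delta$ of a multiple of $2\pi$ for $1\le n<m$.

For $n=1$ that multiple is zero, since $|\vartheta-\vartheta'|\le6\rho$. Because $F_{n+1}\le2F_n$, induction shows that it is zero for all these $n$. Taking $n=m-1$, we obtain

$$|h-h'|\le C\rho\,\delta^{-1}\phi^{-m}. \tag{38}$$

Now split the sequence $u_0,\ldots,u_k$ into consecutive pieces of total length at most $\rho$, all but the last having length greater than $\rho/2$. There are at most $1+2\rho^{-1}\sum_{i<k}\lambda_i$ pieces. Choose a nearest point of $\Gamma$ for each endpoint of a piece. Successive chosen points are within $3\rho$ of each other, so (38) applies to them. The first is $\gamma_\delta$, and the parameter of the last is within $\operatorname{dist}(u_k,\Gamma)$ of $h(u_k)$. Summing (38) completes the proof. ∎
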